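# Four Regimes of the Worst-Case Linear Rate of Gradient Descent for Incoherent Symmetric Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a solution, gradient descent for symmetric matrix completion converges at the rate $\rho(H)$ identified by Vu and Raich, provided that $\rho(H)<1$. We ask how close to one this rate can be under the best constant step size. Fix a rank $r\ge2$. Let the $n\times n$ solution have coherence $\mu$ and condition number at most 2, let the observed entries be bounded integers, and let each row miss at most $\theta n/(\mu r)$ entries, in arbitrary positions. Among such instances with $\rho(H)<1$, we prove that the worst gap $1-\rho(H)$ is $\Theta(1)$ for $\theta<1/2$, $\Theta(n^{-2})$ for $1/2<\theta<1$, $\exp(-n^{\Theta(1)})$ for $1<\theta<2$, and $\exp(-e^{\Theta(n)})$ for $\theta>2$. The slow instances are uniquely completable, their observed entries lie in $\{0,1,2,4\}$, and their coherence and condition number are arbitrarily close to one.

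## 1. Introduction

Matrix completion asks for a low-rank matrix that agrees with a set of observed entries. A common method is to factor the unknown matrix and run gradient descent on the factor. Under incoherence and random sampling, this method converges linearly [2, 3]. Vu and Raich [1] removed the statistical assumptions from the local analysis. For a positive semidefinite (PSD) solution and any sampling set, they gave an explicit operator $H$ whose spectral radius, if less than one, is the local rate. They left open how $\rho(H)$ relates to incoherence, rank and the number of observations.

For arbitrary sampling sets, the classical results assume that each row misses at most a small constant times $n/(\mu r)$ entries. The problem is then well posed and convex relaxation solves it [4, 5]. Beyond that range, several obstructions are known. Completion can be computationally hard even when most entries are revealed [6]. Easily completable instances can have exponentially many spurious local minima [7], and propagating entries along long paths can be unstable [8]. The condition number of a given instance can be computed [9]. None of these results determines the worst local rate among the instances that satisfy the condition of [1].

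In this paper, we study that worst case for fixed rank, well-conditioned solutions and bounded integer observations. As the number of missing entries per row passes $\frac12$, $1$ and $2$ times $n/(\mu r)$, the number of iterations needed to halve the error goes from constant to quadratic, to exponential in a power of $n$, to doubly exponential. The first regime follows from the standard argument behind [4, 5]. To our knowledge, the other three regimes and the thresholds between them are new.

Several ingredients come from earlier work. Our examples start from the block-diagonal matrices of [10]. Repeated squaring is a familiar source of doubly exponential numbers, as in Khachiyan's semidefinite program (see [11]) and in a related decomposition problem [12]. Describing a dense instance by a small sample is the idea of exhaustive sampling [13]. The main work lies in showing that, below each threshold, no instance is slower than the stated order.

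## 2. Gradient Descent and Its Local Rate

***Notations.*** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The rows of $X,V\in\mathbb R^{n\times r}$ are $x_i,v_i$. The integers $r\ge2$ and $B\ge4$ are fixed, and $\mathbb B=\mathbb Z\cap[-B,B]$. The positive constants $c,C$ do not depend on $n$ or on the instance.

An instance consists of a rank-$r$ PSD matrix $M=U\Lambda U^\top=XX^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$, and a symmetric set $\Omega\subseteq[n]^2$. We call $j$ a *neighbor* of $i$ if $(i,j)\in\Omega$. Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero. Gradient descent with step size $\eta>0$ is
$$X^{k+1}=X^k-\eta\,\mathcal P_\Omega(E^k)X^k,\qquad E^k=X^k{X^k}^\top-M.$$
Put $\mathcal D(V)=XV^\top+VX^\top$, and let $\mathcal P$ be the orthogonal projection onto the range of $\mathcal D$. The matrix $H$ of [1] represents the operator $\mathcal P\mathcal A\mathcal P$, where
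$$\mathcal A(Z)=Z-\eta\big(M\mathcal P_\Omega(Z)+\mathcal P_\Omega(Z)M\big).$$

## 3. Worst-Case Rate Analysis

This section states the main result and reduces it to a sequence of lemmas, which are proved in the Appendix.

**Definition 1.** The *gap* of an instance is $\gamma=\sup_{\eta>0}\,(1-\rho(H))$. The *leverage* of index $j$ is $\ell_j=\|U^\top e_j\|^2$. The coherence is $\mu=\frac nr\max_j\ell_j$, and the condition number is $\kappa=\lambda_1/\lambda_r$. The largest number of unobserved entries in a row is $\Delta$.

**Definition 2.** An instance is *$\theta$-admissible* if its observed entries lie in $\mathbb B$ and
$$\kappa\le2,\qquad \Delta\le\frac{\theta n}{\mu r},\qquad\gamma>0.$$
We denote by $\Gamma_n(\theta)$ the infimum of $\gamma$ over $\theta$-admissible instances of size $n$.

The requirement $\gamma>0$ says exactly that the condition of [1] holds for some step size.

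**Theorem 1.** *Fix $r\ge2$, $B\ge4$ and $\theta\ge0$. For all sufficiently large $n$, the following hold.*

1. *If $\theta<\frac12$, then $\frac{1-2\theta}{4}\le\Gamma_n(\theta)\le1$.*
2. *If $\frac12<\theta<1$, then $cn^{-2}\le\Gamma_n(\theta)\le Cn^{-2}$.*
3. *If $2-\frac1d<\theta\le2-\frac1{d+1}$ for an integer $d\ge1$, then*
$$\exp\big(-n^{C_0d\log(d+1)}\big)\le\Gamma_n(\theta)\le\exp(-cn^d).$$
4. *If $\theta>2$, then $\exp(-e^{Cn})\le\Gamma_n(\theta)\le\exp(-e^{cn})$.*

*Here $c,C$ depend on $r,B,\theta$, and $C_0$ depends only on $r,B$.*

**Remark 1.** Part 3 also describes the approach to the last threshold. The power of $n$ in $\log(1/\Gamma_n)$ grows like $1/(2-\theta)$, up to a logarithmic factor.

**Remark 2.** A restriction such as integrality is necessary. With real observations, the infimum is zero for every $\theta>1/2$ and every large $n$ (see the end of Section 5.2).

We first express the gap through a quadratic form. The kernel of $\mathcal D$ is $\mathcal N=\{XK:K^\top=-K\}$. Let $\alpha$ and $\beta$ be the minimum and maximum of
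$$Q(V)=\tfrac12\|\mathcal P_\Omega\mathcal D(V)\|^2$$
on the unit sphere of $\mathcal N^\perp$. To remove the rotational freedom, choose $r$ independent rows of $X$ and rotate $X$ so that they form a lower triangular matrix. Let $\mathcal V\subset\mathbb R^{n\times r}$ be the subspace with zeros in the same $r(r-1)/2$ positions. Define the Jacobian
$$J:V\in\mathcal V\mapsto(x_i\cdot v_j+x_j\cdot v_i)_{(i,j)\in\Omega,\ i\le j}.$$

**Lemma 1.** *We have $\gamma>0$ if and only if $\alpha>0$, and this holds if and only if $J$ is injective. In that case*
$$\gamma=\frac{2\alpha}{\alpha+\beta}\ge\frac{\alpha}{2\lambda_1}\ge\frac{\sigma_{\min}(J)^2}{4\lambda_1}.\tag{1}$$
*Moreover, for every $\eta>0$ there are starting points arbitrarily close to $X$ such that $\|E^k\|>\frac12\|E^0\|$ for all $k<1/(2\gamma)$.*

Thus a small gap slows the algorithm itself, at every constant step size.

### 3.1 Slow instances

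The next lemma gives the upper bounds in parts 2–4 of Theorem 1.

**Lemma 2.** *Fix $\varepsilon>0$ and an integer $d\ge1$. For all large $n$, each of the following is attained by an instance with $\gamma>0$, with $\mu,\kappa\le1+\varepsilon$, with observed entries in $\{0,1,2,4\}$, and with $M$ as its only rank-$r$ PSD completion:*

- *(a) $\mu r\Delta/n\le\frac12+\varepsilon$ and $\gamma\le Cn^{-2}$;*
- *(b) $\mu r\Delta/n\le2-\frac1d+\varepsilon$ and $\gamma\le\exp(-cn^d)$;*
- *(c) $\mu r\Delta/n\le2+\varepsilon$ and $\gamma\le\exp(-e^{cn})$.*

*The constants depend on $r,d,\varepsilon$. In (c), at least $(1-\varepsilon)n^2$ entries are observed.*

The thresholds have a simple meaning. Past $1/2$, a large group of rows can move together. Past $1$, a single row can have one direction in which it is held only by a few neighbors. Past $2$, it can have two such directions, and this suffices to square a number.

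### 3.2 Describing an instance by a few rows

We now turn to lower bounds on the gap. In a $\theta$-admissible instance,
$$\sum_{j:\,(i,j)\notin\Omega}\ell_j\le\theta\qquad\text{for every }i.\tag{2}$$
Since $\sum_j\ell_j=r$, the weights $\nu(j)=\ell_j/r$ form a probability measure. A small set of indices therefore constrains all the rows.

**Lemma 3.** *Let $h\in\{1,2\}$, $h-1<\theta<h$ and $p=(h-\theta)/r$. Every $\theta$-admissible instance has the following properties.*

- *(a) There is a set $S$ of $O(p^{-1}\log p^{-1})$ indices such that, for every $i$, the rows $x_s$ with $s\in S$ and $M_{is}\in\mathbb B$ span at least $r-h+1$ dimensions. The implied constant depends only on $r,B$.*
- *(b) Fix $i$ and draw $rm$ independent indices from $\nu$. With probability at least $1-re^{-pm}$, the rows of the drawn neighbors of $i$ span at least $r-h+1$ dimensions.*

The pairs $(i,s)$ in (a) need not be observed, and this is what makes $|S|$ independent of $n$. Such pairs give true integer equations for $X$, so they can be used to bound its arithmetic complexity. They do not contribute to $J$, for which we use (b).

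### 3.3 Lower bounds on the gap

The two extreme regimes follow from standard estimates.

**Lemma 4.** *A $\theta$-admissible instance has $\gamma\ge\exp(-e^{Cn})$. If $\theta<1/2$, it has $\gamma\ge(1-2\theta)/4$.*

For $\theta<1$, the rows of $X$ come, after a rotation, from a finite set that does not depend on $n$. This leads to a polynomial bound.

**Lemma 5.** *If $1/2<\theta<1$, a $\theta$-admissible instance has $\gamma\ge cn^{-2}$.*

For $\theta<2$, each row lies on a line determined by the rows in $S$. Let $d$ be as in part 3 of Theorem 1. Call a quantity *moderate* if it is at most $n^{O(d\log(d+1))}$ for large $n$, with an implied constant depending only on $r,B$. By *height* we mean the absolute logarithmic Weil height.

**Lemma 6.** *In the range of part 3, every $\theta$-admissible instance has a factor $X$, in the triangular form above, whose entries are algebraic numbers of moderate height. There is a number field $F$ of moderate degree with $[F(x_i):F]\le2$ for every $i$.*

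The field generated by all the rows could still have exponential degree, which would only give a doubly exponential bound. We avoid this by factoring a minor of $J$ into pieces that each involve few of the quadratic extensions.

**Lemma 7.** *In the range of part 3, $\log(1/\gamma)$ is moderate for every $\theta$-admissible instance.*

Theorem 1 follows from Lemmas 2, 4, 5 and 7. In part 1, the class of instances is nonempty because it contains the fully observed base instance of Section 5.2.

## 4. Conclusion and Future Work

For fixed rank at least two, well-conditioned solutions and bounded integer observations, we found four regimes for the worst gap $1-\rho(H)$ and located the thresholds between them. In particular, the condition $\rho(H)<1$ allows a doubly exponential halving time even for a nearly perfectly incoherent matrix with almost all entries observed. We have not determined the behavior at $\theta\in\{1/2,1,2\}$, the exact power of $n$ in the third regime, or the dependence of the constants on $r$.

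## 5. Appendix

The *length* of an integer polynomial is the sum of the absolute values of its coefficients. We write $\operatorname{ht}$ for the height and use three published facts.

**Fact A** ($\varepsilon$-nets [14], [15, Ch. 10]). For a set system of VC dimension at most $v\ge2$, a probability measure, and $p\le1/2$, some set of $O(vp^{-1}\log p^{-1})$ points meets every member of measure at least $p$.

**Fact B** (Bézout and arithmetic Bézout inequalities [16]). Let $N$ integer polynomials in $N$ variables have degree at most $g$ and length at most $e^b$. If their Jacobian is nonsingular at a common zero $\zeta$, then $[\mathbb Q(\zeta):\mathbb Q]\le g^N$, and each coordinate of $\zeta$ has height $O(Ng^N(b+\log(N+1)))$.

**Fact C** (heights [17, Ch. 3]). A nonzero algebraic number $\xi$ satisfies $\operatorname{ht}(1/\xi)=\operatorname{ht}(\xi)$ and $\big|\log|\xi|\big|\le[\mathbb Q(\xi):\mathbb Q]\operatorname{ht}(\xi)$. For a nonzero integer polynomial $P$,
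$$\operatorname{ht}(P(\xi_1,\dots,\xi_m))\le\log\operatorname{length}(P)+\sum_i(\deg_iP)\operatorname{ht}(\xi_i).$$

### 5.1 Proof of Lemma 1

The operator $\mathcal L(V)=\mathcal P_\Omega(\mathcal DV)X$ is self-adjoint, has quadratic form $Q$, and vanishes on $\mathcal N$. Direct substitution gives $\mathcal A\mathcal D=\mathcal D(I-\eta\mathcal L)$. Hence $H$ vanishes on the orthogonal complement of the range of $\mathcal D$, and on that range it is conjugate to $(I-\eta\mathcal L)|_{\mathcal N^\perp}$. Therefore
$$\rho(H)=\max\{|1-\eta\alpha|,\,|1-\eta\beta|\}.$$
This is at least one if $\alpha=0$. Otherwise its minimum over $\eta$ is $(\beta-\alpha)/(\beta+\alpha)$.

For $V\in\mathcal N^\perp$ the matrix $X^\top V$ is symmetric, so $\|\mathcal DV\|^2=2\|XV^\top\|^2+2\|X^\top V\|^2$. Consequently
$$2\lambda_r\|V\|^2\le\|\mathcal DV\|^2\le4\lambda_1\|V\|^2\qquad(V\in\mathcal N^\perp).\tag{3}$$
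Thus $\beta\le2\lambda_1$, which gives the first inequality in (1).

A lower triangular skew-symmetric matrix is zero, so $\mathcal V\cap\mathcal N=0$. By dimension, $\mathbb R^{n\times r}=\mathcal V\oplus\mathcal N$. Each $V\in\mathcal N^\perp$ thus corresponds to a unique $V'\in\mathcal V$ with $V'-V\in\mathcal N$. We have $\|V'\|\ge\|V\|$ and $\frac12\|JV'\|^2\le Q(V)\le\|JV'\|^2$. This proves the equivalence with injectivity and the second inequality in (1).

Finally, let $V\in\mathcal N^\perp$ be an eigenvector of $I-\eta\mathcal L$ whose eigenvalue $\omega$ has modulus $\rho(H)$. Take $X^0=X+sV$. For fixed $k$, we have $E^k=s\omega^k\mathcal DV+O(s^2)$ as $s\to0$. So $\|E^k\|/\|E^0\|\to\rho(H)^k\ge1-k\gamma$, and a small enough $s$ works for all $k<1/(2\gamma)$. ∎

### 5.2 Proof of Lemma 2

Fix a small $\varepsilon'>0$. Each instance has at most $\varepsilon'n$ *auxiliary* rows. The other rows are *anchors*, divided into classes $A_1,\dots,A_r$ whose sizes differ by at most one. In the base instance, the rows of $A_a$ equal $2e_a$, and all pairs of anchors are observed, including diagonal pairs.

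In each construction below, all rows have squared norm at most $4+o(1)$, and
$$\|X^\top X-(4n/r)I\|_2=O(\varepsilon'n)+o(n).$$
Hence $\mu,\kappa=1+O(\varepsilon')+o(1)$.

Each construction also has an *ordering*: it begins with $r$ independent rows whose mutual entries are all observed, and every later row has $r$ independent earlier neighbors. The first $r$ rows are then determined up to an orthogonal transformation, and each later row solves a nonsingular linear system. So the completion is unique. The same induction applied to $JV=0$ gives $V=0$, so $\gamma>0$.

The block $A_2\times A_2$ will always be observed. Testing $Q$ on $e_je_2^\top$ with $j\in A_2$ gives $\beta\ge cn$, while $\lambda_1\le Cn$. By (3), every $V$ with $\mathcal DV\ne0$ then satisfies
$$\gamma\le\frac{2\alpha}{\beta}\le\frac{8\lambda_1}{\beta}\,\frac{Q(V)}{\|\mathcal DV\|^2}\le C\,\frac{Q(V)}{\|\mathcal DV\|^2}.\tag{4}$$

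**(a)** Use no auxiliary rows. Split $A_1$ into nearly equal halves $A'$ and $A''$. Remove $A'\times A'$ and $A''\times A''$ from $\Omega$, except for one diagonal pair $(i_0,i_0)$ with $i_0\in A'$. Then $\Delta\le n/(2r)+1$. An ordering is: $i_0$ and one row from each other class, then the other rows outside $A'$, then the rest of $A'$.

For $V=(\mathbf 1_{A'}-\mathbf 1_{A''})e_1^\top$, the matrix $\mathcal DV$ equals $4$ on $A'\times A'$, equals $-4$ on $A''\times A''$, and vanishes elsewhere. So $Q(V)=8$ and $\|\mathcal DV\|^2\ge cn^2$, and (4) proves (a).

**Building blocks for (b) and (c).** Auxiliary rows lie in the span of $e_1,e_2$ and are written as pairs. Each is observed against all of $A_3,\dots,A_r$, with entries zero, and against two *parents*. A parent is an earlier auxiliary row or a group of equal anchors, in which case the whole group is observed. The only other observations in an auxiliary row occur when it serves as a parent itself.

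Write $z(t)=(1-t,1)$ for $0<t\le1/2$. Let $G_0\subseteq A_1$ be a group of anchors equal to $2e_1$. The multiplication step uses a group $G$ of anchors equal to $(2,2\delta)$ with $0<\delta\le1/4$, and we put $y=t/(1-\delta+\delta t)$. Every step after the start takes the current row $z(t)$ as input.

| Step | New row | First parent: entry | Second parent: entry |
|---|---|---|---|
| Start | $z(1/2)$ | $G_0$: 1 | $A_2$: 2 |
| Halve | $f_1=(1,t)$ | $G_0$: 2 | $z(t)$: 1 |
| | $f_2=(1-t/2,\ 1/2)$ | $A_2$: 1 | $f_1$: 1 |
| | $f_3=(1/(1-t/2),\ 0)$ | $A_2$: 0 | $f_2$: 1 |
| | $z(t/2)$ | $A_2$: 2 | $f_3$: 1 |
| Multiply | $f_1=(1-\delta y,\ y)$ | $G$: 2 | $z(t)$: 1 |
| | $f_2=(1/(1-\delta y),\ 0)$ | $A_2$: 0 | $f_1$: 1 |
| | $z(\delta y)$ | $A_2$: 2 | $f_2$: 1 |
| Square | $f_1=(1,t)$ | $G_0$: 2 | $z(t)$: 1 |
| | $f_2=(-t,1)/(1-t+t^2)$ | $f_1$: 0 | $z(t)$: 1 |
| | $f_3=(1,\ 1+t^2)$ | $G_0$: 2 | $f_2$: 1 |
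| | $z(t^2)$ | $A_2$: 2 | $f_3$: 2 |
| End | $f_1=(1,t)$ | $G_0$: 2 | $z(t)$: 1 |
| | $x_*=(1,0)$ | $G_0$: 2 | $f_1$: 1 |

Each listed entry is the inner product of the new row with its parent. In each line, the two parents are linearly independent and the new row has norm at most 2. Multiplication produces $0<\delta y\le\frac43\delta t\le\sqrt\delta\,t$. The order of construction, preceded by $G_0,A_2,\dots,A_r$, is an ordering in the sense above.

Suppose that the end step receives the value $t$. Let $V$ equal $e_2$ in the row of $x_*$ and zero elsewhere. The only neighbor of $x_*$ with a nonzero second coordinate is $f_1$, so $Q(V)=t^2$. Also $\|\mathcal DV\|^2\ge cn$. By (4),
$$\gamma\le Ct^2.\tag{5}$$

**(b)** Split $A_1$ into nearly equal groups $G_0,\dots,G_{d-1}$, and put $m=\lfloor\varepsilon'n/(10d)\rfloor$. Start and halve $m$ times, reaching $\delta_1=2^{-m-1}$. Then do the following for $j=1,\dots,d-1$.

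1. Replace the rows of $G_j$ by $(2,2\delta_j)$. Replace their observations by those against $G_0$ (entry 4), $z(\delta_j)$ (entry 2), and $A_3,\dots,A_r$ (entries 0).
2. From $z(\delta_j)$, multiply $m$ times with $G=G_j$. Call the resulting value $\delta_{j+1}$.

Finish with the end step. There are at most $4dm+3\le\varepsilon'n$ auxiliary rows. Since $\delta_{j+1}\le\delta_j^{m/2}$, we have $\log(1/\delta_d)\ge cn^d$, and (5) gives the bound on $\gamma$. Every row is observed against all of $A_3,\dots,A_r$ and against at least one of $A_2,G_0,\dots,G_{d-1}$. Hence $\Delta\le(2-1/d)n/r+\varepsilon'n+O(1)$.

**(c)** Take $G_0=A_1$. Start, square $m=\lfloor\varepsilon'n/10\rfloor$ times, and end with $t=2^{-2^m}$. Then (5) gives the bound on $\gamma$. All pairs of anchors are observed, and $\Delta\le2n/r+\varepsilon'n+O(1)$.

Taking $\varepsilon'$ small enough completes the proof. ∎

For Remark 2, modify (a) by setting $x_{i_0}=\delta e_1$ and $v_{i_0}=(\delta/2)e_1$. The ordering survives and $Q(V)=\delta^4/2$. So $\gamma$ is positive and tends to zero with $\delta$, at fixed $n$.

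### 5.3 Proof of Lemma 3

The rows of $U$ are obtained from those of $X$ by an invertible linear map. Let $W\subseteq\mathbb R^r$ be a subspace, and project the rows of $U$ onto the orthogonal complement of the image of $W$. The squared norms of the projections sum to $r-\dim W$. The $j$th is at most $\ell_j$ and vanishes if $x_j\in W$. Therefore
$$\sum_{j:\,x_j\notin W}\ell_j\ge r-\dim W.\tag{6}$$
Together with (2), this gives
$$\nu\{j:(i,j)\in\Omega,\ x_j\notin W\}\ge p\qquad\text{if }\dim W\le r-h.\tag{7}$$

For (a), consider the sets $\{j:w\cdot x_j\in\mathbb B,\ x_j\notin W\}$, as $w\in\mathbb R^r$ and $W$ vary. Each is a fixed Boolean combination of $2B+1+r$ conditions stating that an affine function vanishes at $x_j$. Their VC dimension is thus bounded in terms of $r,B$ [15, Ch. 10]. Let $S$ be given by Fact A.

Fix $i$, take $w=x_i$, and let $W$ be the span in (a). The corresponding set is disjoint from $S$. If $\dim W\le r-h$, it has measure at least $p$ by (7), a contradiction.

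For (b), draw the indices in $r$ batches of size $m$. While the span has dimension at most $r-h$, (7) shows that the next batch enlarges it with conditional probability at least $1-e^{-pm}$. A union bound finishes the proof. ∎

From now on, we add to $S$ the indices of $r$ independent rows and use those rows to define $\mathcal V$.

### 5.4 Proof of Lemma 4

Put $N=\dim\mathcal V\le nr$, and choose a nonsingular $N\times N$ submatrix $J_0$ of $J$. Apply Fact B to the corresponding quadratic equations $x_i\cdot x_j=M_{ij}$. The entries of $X$ generate a field of degree at most $2^N$ and have height $e^{O(n)}$. By Fact C, $|\det J_0|\ge\exp(-e^{O(n)})$, and the entries of $X$ are at most $\exp(e^{O(n)})$ in absolute value. The first claim follows from (1) and
$$\sigma_{\min}(J)\ge|\det J_0|\,/\,\|J_0\|_2^{N-1}.\tag{8}$$

For the second claim, write $Z=\mathcal DV$ as the orthogonal sum of $Z_1=UU^\top Z$ and $Z_2=Z-Z_1$. The columns of $Z_1$ and the rows of $Z_2$ lie in the range of $U$. Any vector $u$ in that range has $u_j^2\le\ell_j\|u\|^2$. So (2) gives $\|\mathcal P_{\Omega^c}Z_a\|^2\le\theta\|Z_a\|^2$ for $a=1,2$, and hence $\|\mathcal P_{\Omega^c}Z\|^2\le2\theta\|Z\|^2$. By (3), $\alpha\ge(1-2\theta)\lambda_r$. Now apply (1). ∎

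### 5.5 Proof of Lemma 5

All constants and finite lists in this proof depend only on $r,B,\theta$. We use Lemma 3 with $h=1$.

*The rows come from a finite list.* Let $y$ collect the free coordinates of the rows in $S$. Its dimension is bounded. For $i\notin S$, Lemma 3(a) gives $r$ independent linear equations $x_i\cdot x_s=M_{is}\in\mathbb B$. By Cramer's rule, $x_i$ is a rational function of $y$, and this function belongs to a finite list.

These functions define a map $y\mapsto X(y)\in\mathcal V$ near the true value of $y$. Its derivative is injective, because $y$ is among its coordinates. Substitute it into the observed equations. Since $J$ is injective, so is the Jacobian of the resulting equations in $y$. Thus $y$ is a nonsingular solution of a square system from a finite list. Each such system has finitely many nonsingular solutions. Hence all rows of $X$ come from a finite list, and in particular $\lambda_1\le Cn$.

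*Every row is reached in two rounds.* Choose a constant $m$ with $re^{-pm}<p$, and draw a sample as in Lemma 3(b). Call $i$ *good* if its sampled neighbors span $\mathbb R^r$. By averaging, there is a sample for which the indices that are not good have total leverage less than $rp=1-\theta$. Let $S_1$ be the union of this sample and $S$.

The good neighbors of every index $i$ span $\mathbb R^r$. Otherwise they lie in a hyperplane $W$. Every $j$ with $x_j\notin W$ is then either not a neighbor of $i$ or not good. These indices have total leverage less than $\theta+(1-\theta)=1$, contradicting (6).

*The singular value.* Let $V\in\mathcal V$ and $\epsilon=\|JV\|$, and let $w$ collect the free coordinates of $V$ on $S_1$. Solve the equations $x_j\cdot v_i=-x_i\cdot v_j+O(\epsilon)$ for $v_i$, first for good $i\notin S_1$ using sampled neighbors, and then for the remaining $i\notin S_1$ using good neighbors. All coefficients come from a finite list. We obtain
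$$v_i=T_iw+O(\epsilon)\qquad\text{for all }i,$$
where the matrices $T_i$ come from a finite list and simply read off $v_i$ for $i\in S_1$.

The map $T:w\mapsto(T_iw)_i\in\mathcal V$ is injective, so $JT$ is injective. The rows of $JT$ come from a finite list, so it has a square submatrix with bounded inverse. Every entry of $JTw$ is $O(\epsilon)$, and hence $\|w\|=O(\epsilon)$. It follows that $\|V\|^2\le Cn\epsilon^2$. Thus $\sigma_{\min}(J)^2\ge c/n$, and (1) gives $\gamma\ge cn^{-2}$. ∎

### 5.6 Proof of Lemma 6

Here and in the next proof, implied constants depend only on $r,B$. We use Lemma 3 with $h=2$, so $p\ge1/(r(d+1))$. Let $y\in\mathbb R^q$ collect the free coordinates of the rows in $S$. Then $q=O(d\log(d+1))$.

For $i\notin S$, Lemma 3(a) gives $r-1$ independent equations $x_i\cdot x_s=M_{is}\in\mathbb B$. Choose a coordinate $t_i$ of $x_i$ that completes them to a nonsingular system. Cramer's rule gives
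$$x_i=\frac{a_i(y)+t_ib_i(y)}{g_i(y)},$$
where $g_i$ and the entries of $a_i,b_i$ are integer polynomials of degree and length $O(1)$, and $g_i$ is nonzero at the solution.

Substitute these expressions into the observed equations and clear denominators. The equation for $(i,j)$ involves only $y,t_i,t_j$. It is affine in each of $t_i,t_j$ if $i\ne j$, and at most quadratic in $t_i$ if $i=j$. As in Section 5.5, the Jacobian in $(y,t)$ is injective. Select a nonsingular square subsystem.

A nonzero term of its Jacobian determinant assigns distinct equations $R_i=0$ to the variables $t_i$, with $\partial R_i/\partial t_i\ne0$ at the solution. Call the other $q$ equations *spare*. If $R_i$ comes from a pair $\{i,j\}$ with $j\ne i$ and $j\notin S$, put $\pi(i)=j$. Otherwise put $\pi(i)=i$. Choose one *root* on each cycle of $\pi$, including the fixed points.

If $i$ is not a root, $R_i=0$ expresses $t_i$ as a fractional linear function of $t_{\pi(i)}$, with coefficients polynomial in $y$ and a denominator that is nonzero at the solution. Compose these functions until a root is reached. Then each $t_i$ is a quotient of two integer polynomials in $y$ and a single root variable. Both are affine in the root variable and have degree $O(n)$ and length $e^{O(n)}$. The denominator is again nonzero at the solution.

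Substitute into the spare equations and the equations of the roots, and clear denominators. The result is a square system in $y$ and the root variables, of degree $O(n)$ and length $e^{O(n)}$. It is nonsingular, because its Jacobian is a Schur complement of the previous one, up to row scaling. The equation of a root involves only $y$ and that root variable, and it is at most quadratic in the latter.

The spare equations involve a set $\mathcal R$ of at most $2q$ root variables. Any other root variable appears only in its own equation. Its Jacobian column therefore has exactly one nonzero entry, and deleting the variable together with its equation preserves nonsingularity. So $y$ and $\mathcal R$, with or without one further root variable, form a nonsingular solution of a system in at most $3q+1$ unknowns.

By Fact B, the field $F=\mathbb Q(y,\mathcal R)$ has moderate degree, and $y$ and all root variables have moderate height. A root variable outside $\mathcal R$ is a simple zero of a polynomial of degree at most two over $F$. Each $x_i$ is rational in $y$ and one root variable, so $[F(x_i):F]\le2$. Its entries have moderate height by Fact C. ∎

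### 5.7 Proof of Lemma 7

Apply Lemma 3(b) with $m=\lceil p^{-1}\log(2rn)\rceil$ and a union bound over $i$. For large $n$ we obtain a set $S_1\supseteq S$ of size $O(d\log n)$ in which every index has $r-1$ independent neighbors. By Lemma 6, the field $F_1=F(x_s:s\in S_1)$ has degree at most $2^{|S_1|}[F:\mathbb Q]$, which is moderate.

*Eliminating $r-1$ variables per row.* For each $i\notin S_1$, fix $r-1$ such neighbors $s$. Let $L_i$ be an invertible matrix whose rows are these $x_s$, followed by a coordinate vector. The rows of $J$ indexed by the chosen pairs $(i,s)$ are independent, so they extend to a nonsingular square submatrix $J_0$ with $\dim\mathcal V$ rows.

Let $w$ collect the free coordinates of $V$ on $S_1$, and put $m_1=\dim w=O(d\log n)$. For $i\notin S_1$, replace $v_i$ by the variables
$$(\xi_i,u_i)=L_iv_i+\big((x_i\cdot v_s)_s,\ 0\big)\in\mathbb R^{r-1}\times\mathbb R.$$
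The chosen rows of $J_0$ become the coordinate functions $\xi_i$. Therefore
$$\det J_0=\pm\det J_1\prod_{i\notin S_1}\det L_i,\tag{9}$$
where $J_1$ consists of the other rows, restricted to $\xi=0$, in the variables $(w,u)$.

Let $n_i$ be the last column of $L_i^{-1}$. It is normal to the $r-1$ chosen neighbors. On $\xi=0$, the vector $v_i$ equals $u_in_i$ plus a linear function of $w$ with coefficients in $F_1(x_i)$. So row $(i,j)$ of $J_1$ has entries of moderate height in $F_1(x_i,x_j)$. Its only possible nonzero $u$-entries are $n_i\cdot x_j$ in column $u_i$ and $n_j\cdot x_i$ in column $u_j$. Indices in $S_1$ have no such column, and the two entries are added if $i=j$.

*Linked rows generate the same field.* Call a row of $J_1$ a *link* if it has two nonzero $u$-entries. If $(i,j)$ is a link, then $x_j$ and the chosen neighbors of $i$ form a basis. The inner products of $x_i$ with this basis are observed integers, so $x_i\in F_1(x_j)^r$. By symmetry, $F_1(x_i)=F_1(x_j)$. Hence this field is constant on each connected component $\mathcal C$ of the graph of links on $[n]\setminus S_1$.

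*Factoring the determinant.* All nonzero $u$-entries of a row lie in one component, and we say that the row belongs to that component. The columns $u_i$ with $i\in\mathcal C$ are independent, so at least $|\mathcal C|$ rows belong to $\mathcal C$. Call $\mathcal C$ *tight* if equality holds, and let $J_{\mathcal C}$ be the resulting square block. Expanding along the columns of the tight components gives
$$\det J_1=\pm\det J_2\prod_{\mathcal C\text{ tight}}\det J_{\mathcal C},\tag{10}$$
where $J_2$ is what remains after their rows and columns are deleted.

Fix a spanning tree of links in every component. A tight component has exactly one row outside its tree. So the entries of $J_{\mathcal C}$ lie in an extension of $F_1$ of degree at most 4.

The matrix $J_2$ has $m_1$ more rows than $u$-columns. Hence at most $m_1$ components are not tight, and at most $2m_1$ rows of $J_2$ lie outside the trees. Every component that is not tight contains an index of one of those rows. All entries of $J_2$ therefore lie in a field generated over $F_1$ by at most $4m_1$ rows of $X$. Its degree is at most $2^{4m_1}[F_1:\mathbb Q]$, which is moderate.

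Thus (9) and (10) express $\det J_0$ as a product of at most $2n+1$ nonzero determinants, each of moderate degree. Each has order at most $nr$ and entries of moderate height, so it has moderate height by Fact C. The same fact shows that $\big|\log|\det J_0|\big|$ is moderate, and that the entries of $X$ are at most the exponential of a moderate quantity. The claim follows from (8) and (1). ∎
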